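\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Retraining after Bilevel Cross-Validation for SVC with Logistic Loss: The Only Safe Rescaling Factor Is One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel hyperparameter selection for support vector classification (SVC) with logistic loss ends with a step that is never validated: the selected $C$ is multiplied by a factor $\rho$ and the classifier is retrained on all $N$ points. For $T$ folds, the factors $T/(T-1)$, $1$ and $(T-1)/T$ are all in use. We determine exactly when this procedure works. Over all distributions with bounded features and a bounded best linear predictor, in any dimension and for any fixed $T\ge2$, it is uniformly consistent if and only if $\rho=1$ and the search range of $C$ is bounded. In that case it estimates the optimal predicted probabilities at the minimax rate, up to logarithms. This follows from an oracle inequality that also gives adaptive fast rates for kernel logistic regression. For every other factor, there are distributions on which the test error is at least $49\%$, although retraining with the unscaled $C$ gives at most $1\%$. The positive result covers values of $C$ of order one, where stability and uniform convergence bounds are vacuous. It rests on a cancellation among the KKT systems of the folds that occurs only when $C$ is left unchanged.
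\end{abstract}

\noindent\textbf{Keywords:} Support vector classification, Logistic loss, Bilevel optimization, Cross-validation, Retraining, Oracle inequality

\section{Introduction}\label{sec1}

Support vector classification (SVC) with logistic loss minimizes $\frac12\|w\|^2$ plus $C$ times the total logistic loss of the training points. The hyperparameter $C$ is usually chosen by $T$-fold cross-validation. Kunapuli et al.\ \cite{Kunapuli} and Li et al.\ \cite{LiQ} treat this choice as a bilevel program in the case of the hinge loss. Wang and Li \cite{WangLi} use the logistic loss at both levels, obtain a smooth nonlinear program, and solve its KKT system by a smoothing Newton method.

The classifier that the user receives does not appear in the bilevel program. It is trained afterwards on the whole sample with the parameter $\rho\hat C$, where $\hat C$ is the selected value. Wang and Li \cite[Algorithm 2]{WangLi} search over all $C\ge0$ and take $\rho=T/(T-1)$. If one averages the loss over the $n$ training points and keeps the resulting penalty coefficient $\lambda=1/(Cn)$ fixed, then $\rho=(T-1)/T$. If one keeps $C$ fixed, then $\rho=1$.

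Much of the theory of cross-validation avoids this last step. Van der Vaart et al.\ \cite{vdV} bound the risk of the classifiers trained inside the folds. Steinwart and Christmann \cite{SC} obtain adaptive rates for a hold-out procedure without retraining. Feng and Simon \cite{Feng} and Maillard et al.\ \cite{Maillard} study averages of predictors trained on subsamples. Results for the retrained estimator are available in particular models, such as least-squares density estimation \cite{AL}, the Lasso \cite{CLC}, and asymptotics in fixed dimension \cite{DHH}. General results, such as those of Lecu\'e and Mitchell \cite{LM} and Cory-Wright and G\'omez \cite{CG}, rely on the stability of the learner. Aghbalou et al.\ \cite{APS} show that $T$-fold cross-validation can misestimate the risk even of a stable learner. They prove a selection guarantee for a corrected criterion when the stability constant is $O(1/N)$. On the choice of $\rho$, the closest work is that of Liu and Dobriban \cite{LD}. For ridge regression in an asymptotic random-effects model, they find that $\lambda$ should be multiplied by $(T-1)/T$, which corresponds to $\rho=1$.

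These results do not cover logistic-loss SVC on a search range such as $0\le C\le1$. The uniform stability constant \cite{BE} is then of order $C$, and the solutions can have norm of order $\sqrt{CN}$. For $C$ of order one, the training and test losses need not approach each other, and the classifier need not be consistent. Such values are present in ordinary search grids, and they are needed for adaptation to rough targets. One must therefore decide whether good validation performance at such a value survives the addition of $N/T$ training points. We show that the answer depends on $\rho$.

We make four contributions. Firstly, we prove a deterministic superposition principle: with the same $C$, the retrained classifier is close to an explicit affine combination of the fold classifiers and a comparison vector, provided that the folds validate well and agree on their common training points. Secondly, we deduce an oracle inequality for $\rho=1$ (Theorem \ref{thm_oracle}). It holds in any Hilbert space, for any fixed $T\ge2$, and with no condition on the features other than boundedness. To our knowledge, it is the first such guarantee for the retrained logistic-loss SVC on a fixed range of $C$. Thirdly, we show that every factor $\rho\ne1$ can raise the test error from $1\%$ to $49\%$ (Theorem \ref{thm_rho}). Finally, we show that an upper bound $\bar C$ on $C$ cannot be dropped. Together these results give (Theorem \ref{thm_main})
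\[
\text{cross-validation with retraining is uniformly consistent}\quad\Longleftrightarrow\quad \rho=1\ \text{ and }\ \bar C<\infty .
\]

Sect.~\ref{sec2} describes the procedure and the risks. Sect.~\ref{sec3} contains the deterministic properties of retraining. The oracle inequality is proved in Sect.~\ref{sec4}, and the counterexamples and the characterization in Sect.~\ref{sec5}. Sect.~\ref{sec6} discusses the scope of the results.

\medskip
\noindent\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$, $\ell(t)=\log(1+e^{-t})$, $\sigma(t)=(1+e^{-t})^{-1}$ and $L=\log N$. The inner product of a separable Hilbert space $\cH$ is $x^\top w$. The symbol $P$ denotes integration over a new data point, whereas $\PP$ and $\E$ refer to the sample. The relation $\lesssim$ hides a positive constant, and $\asymp$ means that it holds in both directions. Up to the end of Sect.~\ref{sec4}, these constants and the constants $c,K$ depend only on the parameters $T,b,\bar C$ introduced below.

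\section{Bilevel Model and the Post-processing Step}\label{sec2}

In this section, we state the procedure and define the quantities by which its output is judged.

Let $(x_i,y_i)\in\cH\times\{\pm1\}$, $i\in[N]$, be independent with law $P$. Fix a partition of $[N]$ into $T\ge2$ folds $I_1,\dots,I_T$ of size $m=N/T$, and put $S_j=[N]\setminus I_j$. With $\ell_i(w)=\ell(y_ix_i^\top w)$, the lower-level solution for an index set $S$ is
\begin{equation}\label{eq_lower}
w_S(C):=\arg\min_{w\in\cH}\Big\{\frac12\|w\|^2+C\sum_{i\in S}\ell_i(w)\Big\}.
\end{equation}
We write $w^{(j)}=w_{S_j}$ and $\hat w=w_{[N]}$. Given $\bar C\in(0,\infty]$, the bilevel model is
\begin{equation}\label{eq_bilevel}
\min_{0\le C\le\bar C}\ \Phi(C):=\frac1N\sum_{j=1}^T\sum_{i\in I_j}\ell_i\big(w^{(j)}(C)\big).
\end{equation}
Algorithm \ref{algo} adds the post-processing step with a factor $\rho>0$. The model and post-processing of \cite{WangLi} correspond to $\bar C=\infty$ and $\rho=T/(T-1)$.

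\begin{algorithm}[h]
\caption{Cross-validation with retraining}\label{algo}
\begin{algorithmic}[1]
\State Select, measurably, a finite $\hat C\in[0,\bar C]$ with $\Phi(\hat C)\le\inf_{0\le C\le\bar C}\Phi(C)+1/N$.
\State Return $\hat w(\rho\hat C)$.
\end{algorithmic}
\end{algorithm}

Let $\cL(w)=P\ell(yx^\top w)$ and $\hat\cL(w)=\frac1N\sum_{i\le N}\ell_i(w)$. We compare the output with a target function $f$.

\begin{assumption}\label{ass}
Almost surely $\|x\|\le1$ and $|f(x)|\le b$, and one of the following holds.
\begin{itemize}
\item[(W)] $f$ is the true log-odds function: $P(y=1\mid x)=\sigma(f(x))$. In this case put $\chi=0$.
\item[(M)] $f(x)=x^\top w^*$ for a minimizer $w^*$ of $\cL$. The model may be misspecified. In this case put $\chi=1$.
\end{itemize}
\end{assumption}

The excess logistic risk and the mean squared error of the predicted probabilities are
\[
\cE(w):=\cL(w)-P\ell(yf(x)),\qquad R(w):=P\big(\sigma(x^\top w)-\sigma(f(x))\big)^2 .
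\]
In case (W), the test error of $w$ exceeds the Bayes error by at most $2\sqrt{R(w)}$. Put $\varphi(t)=\log(1+e^t)$ and
\[
D(s,t):=\varphi(s)-\varphi(t)-\sigma(t)(s-t),\qquad J(s,t):=D(s,t)+D(t,s)=(\sigma(s)-\sigma(t))(s-t).
\]
In both cases of Assumption \ref{ass}, the residual $\xi=\frac{1+y}2-\sigma(f(x))$ satisfies $P(\xi x)=0$ and $P(\xi f)=0$. Since
\begin{equation}\label{eq_excess}
\ell(ys)-\ell(yf)=D(s,f)-\xi\,(s-f),
\end{equation}
we have $\cE(w)=PD(x^\top w,f)$. Pinsker's inequality then gives $\cE\ge2R$.

\section{Retraining with the Same Hyperparameter and Its Properties}\label{sec3}

In this section, we compare lower-level solutions on different training sets. All statements hold for any data with $\|x_i\|\le1$.

\subsection{Basic inequalities}

Let $h(t)=\min\{t^2,|t|\}$, and let $h_M=\min\{h,M\}$ for $M\ge1$. In particular $h_1(t)=\min\{t^2,1\}$. The function $h$ is $2$-Lipschitz. It satisfies $h(s+t)\le4h(s)+4h(t)$, and so does $h_M$. Moreover,
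\begin{align}
\tfrac12\sigma'(|t|+1)\,h(s-t)&\le D(s,t)\le h(s-t),\label{eq_Dh}\\
|\sigma(s)-\sigma(t)|\,|e|&\le\tfrac12J(s,t)+h(e).\label{eq_young}
\end{align}
The lower bound in \eqref{eq_Dh} follows from Taylor's formula when $|s-t|\le1$, and from convexity otherwise. The upper bound uses $0\le\sigma\le1$ and $\sigma'\le\frac14$. Inequality \eqref{eq_young} is clear when $|e|\ge1$, and otherwise follows from $(\sigma(s)-\sigma(t))^2\le J(s,t)/4$. Under Assumption \ref{ass} we get
\begin{equation}\label{eq_equiv}
\cE(w)\asymp Ph(x^\top w-f),\qquad R(w)\asymp Ph_1(x^\top w-f).
\end{equation}
The following facts are standard.

\begin{lemma}\label{lem_basic}
(i) For $|S|\le N$, the norm $\|w_S(C)\|$ is nondecreasing in $C$ and at most $\sqrt{2CN}$, and $\|w_S(C)-w_S(C')\|\le N|C-C'|$.

(ii) $\hat\cL(\hat w(C))\le\Phi(C)$.

(iii) If $0\le C<C'$ and $v=\hat w(C)-\hat w(C')$, then
\[
\frac{\|v\|^2}{2C'}+\sum_{i=1}^ND\big(x_i^\top\hat w(C),x_i^\top\hat w(C')\big)\le N\big(\Phi(C)-\hat\cL(\hat w(C'))\big).
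\]
\end{lemma}

\begin{proof}
(i) For monotonicity, divide the objective by the parameter and add the optimality inequalities for two parameter values. The norm bound follows by comparison with $w=0$. The objective for $C'$ is $1$-strongly convex, and its gradient at $w_S(C)$ has norm at most $N|C-C'|$. This gives the last bound.

(ii) The case $C=0$ is clear. For $C>0$, adding the optimality inequalities of $\hat w$ and $w^{(j)}$ gives $\sum_{i\in I_j}\ell_i(\hat w)\le\sum_{i\in I_j}\ell_i(w^{(j)})$. Now sum over $j$.

(iii) The left side is the amount by which $\|w\|^2/(2C')+N\hat\cL(w)$ at $\hat w(C)$ exceeds its minimum. Apply (i) and (ii).
\end{proof}

\subsection{Superposition of the KKT conditions}

The KKT condition of \eqref{eq_lower} is
\begin{equation}\label{eq_kkt}
w_S=C\sum_{i\in S}\Big(\frac{1+y_i}2-\sigma(x_i^\top w_S)\Big)x_i .
\end{equation}
Each point belongs to $T-1$ training sets. The labels therefore cancel in $(T-1)\hat w-\sum_jw^{(j)}$, provided that all these vectors are trained with the same $C$. Fix $C>0$. Let $j(i)$ be the fold containing $i$, let $\cT_i=[T]\setminus\{j(i)\}$, and put
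\[
\hat s_i=x_i^\top\hat w(C),\qquad s_i^j=x_i^\top w^{(j)}(C),\qquad \Gamma_i=\sum_{j<k,\ j,k\in\cT_i}J(s_i^j,s_i^k).
\]
Thus $\Gamma_i$ measures the disagreement at $x_i$ among the fold classifiers trained on this point.

\begin{proposition}\label{prop_super}
Let $u\in\cH$ and $O\subset[N]$. Put $v=(T-1)\hat w-\sum_jw^{(j)}+u$ and $e_i=s_i^{j(i)}-x_i^\top u$. Then
\[
\frac{\|v\|^2}C+\sum_{i\notin O}\sum_{j\in\cT_i}J(\hat s_i,s_i^j)\le2\sum_{i\notin O}\big(\Gamma_i+Th(e_i)\big)+\frac{(\|u\|+CT|O|)^2}C .
\]
\end{proposition}

\begin{proof}
Let $\beta_i=\sum_{j\in\cT_i}(\sigma(\hat s_i)-\sigma(s_i^j))$. By \eqref{eq_kkt}, $v=u-C\sum_i\beta_ix_i$, so that
\[
\|v\|^2=u^\top v-C\sum_i\beta_i\,x_i^\top v .
\]
By the definition of $v$,
\begin{equation}\label{eq_xv}
x_i^\top v=\sum_{k\in\cT_i}(\hat s_i-s_i^k)-e_i .
\end{equation}
For $n$ pairs of numbers, $\sum_ja_j\sum_kb_k=n\sum_ja_jb_j-\sum_{j<k}(a_j-a_k)(b_j-b_k)$. Hence
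\[
\beta_i\sum_{k\in\cT_i}(\hat s_i-s_i^k)=(T-1)\sum_{j\in\cT_i}J(\hat s_i,s_i^j)-\Gamma_i .
\]
By \eqref{eq_young}, $|\beta_ie_i|\le\frac12\sum_{j\in\cT_i}J(\hat s_i,s_i^j)+Th(e_i)$. We use these two relations for $i\notin O$, and $|\beta_ix_i^\top v|\le T\|v\|$ for $i\in O$. Since $T\ge2$, we obtain
\[
\|v\|^2+\frac C2\sum_{i\notin O}\sum_{j\in\cT_i}J(\hat s_i,s_i^j)\le C\sum_{i\notin O}\big(\Gamma_i+Th(e_i)\big)+(\|u\|+CT|O|)\|v\| .
\]
Bounding the last product by half the sum of the squares of its factors proves the claim.
\end{proof}

The numbers $e_i$ are out-of-sample errors, so the upper-level objective carries information about them. The terms $\Gamma_i$ are in-sample quantities. The next result bounds such quantities by out-of-sample ones when four training sets form a rectangle.

Let $A,A',B,B'$ be disjoint index sets. Call $A\cup B$ and $A'\cup B'$ positive, and call $A\cup B'$ and $A'\cup B$ negative. Each index $i$ in their union lies in one positive set and one negative set. Let $s_i^+$ and $s_i^-$ be the values of $x_i^\top w_S(C)$ for these two sets. Let $o_i^+$ and $o_i^-$ be the values for the positive set and the negative set that do not contain $i$.

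\begin{proposition}\label{prop_rect}
For every $O\subset A\cup A'\cup B\cup B'$,
\[
\sum_{i\notin O}J(s_i^+,s_i^-)\le2\sum_{i\notin O}h(o_i^+-o_i^-)+\frac{C|O|^2}2 .
\]
\end{proposition}

\begin{proof}
Let $v=w_{A\cup B}+w_{A'\cup B'}-w_{A\cup B'}-w_{A'\cup B}$. By \eqref{eq_kkt}, $v=-C\sum_i(\sigma(s_i^+)-\sigma(s_i^-))x_i$. Also $x_i^\top v=(s_i^+-s_i^-)+(o_i^+-o_i^-)$. Taking the inner product with $v$ and using \eqref{eq_young} outside $O$ gives
\[
\|v\|^2\le-\frac C2\sum_{i\notin O}J(s_i^+,s_i^-)+C\sum_{i\notin O}h(o_i^+-o_i^-)+C|O|\,\|v\| .
\]
It remains to note that $C|O|\,\|v\|-\|v\|^2\le C^2|O|^2/4$.
\end{proof}

\section{An Oracle Inequality for the Retrained Classifier}\label{sec4}

In this section, we analyze Algorithm \ref{algo} with $\rho=1$ and $\bar C<\infty$ under Assumption \ref{ass}. Let $\Sigma=P(xx^\top)$, and define
\[
\cA(\lambda)=\inf_{u\in\cH}\big\{\cE(u)+\lambda\|u\|^2\big\},\qquad d(\lambda)=\tr\big(\Sigma(\Sigma+\lambda)^{-1}\big),\qquad
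\varepsilon_N=\inf_{\lambda\ge1/(\bar CN)}\Big\{\cA(\lambda)+\frac{d(\lambda)+1}N\Big\}.
\]
These are the usual approximation error \cite{SC}, the effective dimension \cite{CDV}, and their best trade-off over the search range. We assume throughout that $N$ exceeds a constant depending on $T,b,\bar C$. For smaller $N$, the final bounds hold after enlarging the constants.

\subsection{From training points to test points}

Proposition \ref{prop_super} controls $x_i^\top v$ only at training points where the loss has curvature. We first show that there are enough such points. Put $K_0=b+1+64\bar C$. The second step of the proof uses the Gaussian randomization familiar from PAC-Bayesian margin bounds \cite{LST}.

\begin{lemma}\label{lem_transfer}
Fix $C\in(0,\bar C]$ and $S\subset[N]$ with $n=|S|\ge N/2$. Let $w=w_S(C)$ and $S^\circ=\{i\in S:|x_i^\top w|\le K_0\}$. With probability at least $1-N^{-10}$, for all $v\in\cH$,
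\[
N\,Ph_1(x^\top v)\lesssim\sum_{i\in S^\circ}h_1(x_i^\top v)+NR(w)+L^2\|v\|^2+L .
\]
\end{lemma}

\begin{proof}
Let $\pi=P(|x^\top w|>b+1)$, so that $\pi\lesssim R(w)$. For a measurable $G\subset\cH$, put $q(G)=P(x\in G)$ and $k(G)=|\{i\in S^\circ:x_i\in G\}|$. Let $\cB(G)$ be the event that $\pi\le q(G)/4$ and $k(G)<nq(G)/8$.

\emph{Step 1.} We show that, for a fixed $G$ with $q=q(G)$,
\begin{equation}\label{eq_onesetbound}
\PP(\cB(G))\le5e^{-nq/128}.
\end{equation}
We may assume $q>0$. Draw independent uniform signs $\omega_i$, and let $w^\circ$ minimize
\[
\frac12\|w'\|^2+C\sum_{i\in S}\big(1+\omega_i\mathbf 1_G(x_i)\big)\ell_i(w').
\]
Strong convexity gives $\|w-w^\circ\|\le C\|\sum_{i\in S:x_i\in G}\omega_i\nabla\ell_i(w)\|$. Except with probability $e^{-nq/3}$, at most $2nq$ points lie in $G$. For each such sample, Markov's inequality shows that $\|w-w^\circ\|\le r:=2\bar C\sqrt{nq}$ for at least half of the sign vectors. Therefore
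\[
\PP(\cB(G))\le e^{-nq/3}+2\,\PP\big(\cB(G),\ \|w-w^\circ\|\le r\big).
\]
Let $I=\{i\in S:x_i\in G,\ \omega_i=-1\}$. Except with probability $e^{-nq/16}$, we have $|I|\ge nq/4$. Condition on such an $I$, on the signs, and on the points outside $I$. Then $w^\circ$ is fixed, because the points in $I$ have weight zero. These points are independent with law $P_G=P(\cdot\mid x\in G)$.

Let $\psi(t)=\min\{1,(|t|-b-1)_+/(64\bar C)\}$. By symmetrization and contraction, the variable
\[
\sup_{\|w'-w^\circ\|\le r}\Big\{\frac1{|I|}\sum_{i\in I}\psi(x_i^\top w')-P_G\psi(x^\top w')\Big\}
\]
has mean at most $2r/(64\bar C\sqrt{|I|})\le\frac18$. By McDiarmid's inequality it is at most $\frac14$, except with probability $e^{-|I|/32}\le e^{-nq/128}$. If in addition $\|w-w^\circ\|\le r$ and $\pi\le q/4$, the average of $\psi(x_i^\top w)$ over $I$ is at most $\frac14+\pi/q\le\frac12$. Then $k(G)\ge|I|/2\ge nq/8$, so $\cB(G)$ does not occur. This proves \eqref{eq_onesetbound}.

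\emph{Step 2.} Expand $x$ in an orthonormal basis, and let $\gamma(x)=\sum_k\gamma_kx_{(k)}$ with independent standard Gaussian $\gamma_k$. For each scale $s=2^{-l}$, $1\le l\le\lceil\log_2N\rceil$, put
\[
\tau=\frac s{4\sqrt L},\qquad G_v=\{x:|x^\top v+\tau\gamma(x)|>s\}.
\]
By \eqref{eq_onesetbound}, Fubini's theorem and Markov's inequality, with probability at least $1-N^{-10}$ the sample satisfies, at every scale,
\begin{equation}\label{eq_pac}
\E_\gamma\big[\mathbf 1_{\cB(G_0)}\,e^{nq(G_0)/128}\big]\le N^{12}.
\end{equation}
Fix such a sample, a scale $s$ and a vector $v$. Let $q_v=P(|x^\top v|>2s)$ and $k_v=|\{i\in S^\circ:|x_i^\top v|>s/2\}|$. Suppose that $\pi\le q_v/8$ and $k_v<nq_v/16$.

For each $x$ in the unit ball, $\PP_\gamma(|\tau\gamma(x)|>s/2)\le2N^{-2}$. A union bound and Markov's inequality show that, with $\gamma$-probability at least $\frac12$, both $k(G_v)\le k_v$ and $q(G_v)\ge q_v/2$. In that case $\cB(G_v)$ occurs. The set $G_v$ arises from $G_0$ by shifting $\gamma$ by $v/\tau$. The density of this shift has second moment $e^{\|v\|^2/\tau^2}$, by the Cameron--Martin formula. The Cauchy--Schwarz inequality and \eqref{eq_pac} now give
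\[
\frac14\le e^{\|v\|^2/\tau^2}\,\PP_\gamma\big(\cB(G_0),\ q(G_0)\ge q_v/2\big)\le e^{16L\|v\|^2/s^2}N^{12}e^{-nq_v/256}.
\]
Hence, whether or not the supposition holds,
\[
nq_v\lesssim k_v+n\pi+L\|v\|^2/s^2+L .
\]
Multiply by $s^2$ and sum over the scales. The lemma follows from
\[
h_1(t)\lesssim N^{-2}+\sum_ss^2\mathbf 1\{|t|>2s\},\qquad\sum_ss^2\mathbf 1\{|t|>s/2\}\lesssim h_1(t).\qedhere
\]
\end{proof}

\subsection{The upper-level objective controls the retrained classifier}

Define the total excess validation loss and a truncation level by
\[
Z(C)=N\Phi(C)-\sum_{i=1}^N\ell(y_if(x_i)),\qquad M_0=b+L+\chi\sqrt{2\bar CN}.
\]
The next lemma shows that fold classifiers which validate well also agree on their common training points. To apply Proposition \ref{prop_rect}, we resample these points and use the Cauchy--Schwarz argument that counts four-cycles in a graph.

\begin{lemma}\label{lem_agree}
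Fix $C\in(0,\bar C]$ and $M\ge M_0$. With probability at least $1-N^{-9}$, the following hold.

(i) $Z(C)\ge cN\sum_jPh_M(x^\top w^{(j)}-f)-KML$.

(ii) If $Z(C)\le ML$, there is $O\subset[N]$ with $|O|\lesssim L$ and
\[
\sum_{i\notin O}\Big(\Gamma_i+h\big(s_i^{j(i)}-f(x_i)\big)\Big)\lesssim ML .
\]
\end{lemma}

\begin{proof}
(i) Condition on the points in $S_j$. Let $e=x^\top w^{(j)}-f(x)$, and let $\bar e$ be its projection onto $[-M,M]$. Put $X=\ell(y(f+\bar e))-\ell(yf)$. Truncation increases the loss by at most $\exp(b-M)\le1/N$. We have $P(\xi\bar e)=0$. In case (W) this holds because $\xi$ is conditionally centered. In case (M) it holds because $\bar e=e$, by Lemma \ref{lem_basic}(i). So \eqref{eq_excess} and \eqref{eq_Dh} give $PX\gtrsim Ph_M(e)$. Also $|X|\le M$ and $PX^2\le P\bar e^2\le MPh_M(e)$. By Bernstein's inequality, $\sum_{i\in I_j}X_i\ge cNPh_M(e)-KML$, except with probability $N^{-10}$. Summing over $j$ proves (i).

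(ii) Call an index set $S$ \emph{good} if $NPh_M(x^\top w_S-f)\le K_1ML$. We choose $K_1$ so that (i) and $Z(C)\le ML$ make every $S_j$ good. A sum of independent variables in $[0,M]$ with total mean $\mu$ exceeds $2\mu+20ML$ with probability at most $N^{-20}$, by the Chernoff bound. Thus, for fixed disjoint $S,S'$ with $|S'|\le N$, and with $K_2=2K_1+20$,
\begin{equation}\label{eq_ghost}
\PP\Big(S\text{ is good and }\sum_{i\in S'}h_M\big(x_i^\top w_S-f(x_i)\big)>K_2ML\Big)\le N^{-20}.
\end{equation}
When this sum is at most $K_2ML$, at most $K_2L$ of the errors exceed $M$ in absolute value, and $h=h_M$ at all the others. Taking $(S,S')=(S_j,I_j)$ handles the second summand in (ii).

Now fix $j<k$, and put $B=I_j$, $B'=I_k$ and $A=[N]\setminus(B\cup B')$. Let $\mathcal F(A)$ be the event that $A\cup B$ and $A\cup B'$ are good, but no $O\subset A$ with $|O|\le K_3L$ satisfies
\[
\sum_{i\in A\setminus O}J\big(x_i^\top w_{A\cup B},\,x_i^\top w_{A\cup B'}\big)\le K_3ML .
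\]
Let $A'$ index $|A|$ new independent points. Given the points in $B\cup B'$, the events $\mathcal F(A)$ and $\mathcal F(A')$ are independent and equally likely. Therefore
\[
\PP(\mathcal F(A))^2\le\PP\big(\mathcal F(A)\cap\mathcal F(A')\big).
\]
On the intersection, all four sets of the rectangle are good. Apply \eqref{eq_ghost} to each of them, with $S'$ its complement in $A\cup A'\cup B\cup B'$. Suppose that none of the four exceptional events occurs. Let $O$ consist of the indices at which some out-of-sample error exceeds $M$ in absolute value. Then $|O|\le4K_2L$, and Proposition \ref{prop_rect} gives
\[
\sum_{i\notin O}J(s_i^+,s_i^-)\lesssim ML+L^2\lesssim ML .
\]
For $K_3$ large enough, this contradicts $\mathcal F(A)$. Hence $\PP(\mathcal F(A))\le2N^{-10}$. Since $i\in A$ exactly when $j,k\in\cT_i$, a union over the pairs $j<k$ handles the terms $\Gamma_i$.
\end{proof}

For $u\in\cH$, define
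\[
Y(C,u)=Z(C)_++M_0L+\frac{\|u\|^2}C+N\cE(u)+\sum_{i=1}^Nh\big(x_i^\top u-f(x_i)\big).
\]
The following bound contains no measure of dimension.

\begin{proposition}\label{prop_refit}
Fix $C\in(0,\bar C]$. With probability at least $1-N^{-8}$, for all $u\in\cH$,
\[
NR(\hat w(C))\lesssim L^2\,Y(C,u),
\]
and in case (M) also $N\cE(\hat w(C))\lesssim L^2\,Y(C,u)^{3/2}$.
\end{proposition}

\begin{proof}
We work on the events of Lemma \ref{lem_transfer} for $S=S_1$ and of Lemma \ref{lem_agree} for $M=2^lM_0$, $0\le l\le2\log_2N$. Write $Y=Y(C,u)$. Since $Z(C)\le N(b+\sqrt{2\bar CN})$, one of these levels satisfies $Z(C)\le ML$. The smallest such level has $ML\lesssim Y$. By Lemma \ref{lem_agree}(i), $NR(w^{(j)})\lesssim Y$ for all $j$. Take $O$ from Lemma \ref{lem_agree}(ii), and $v,e_i$ from Proposition \ref{prop_super}. That proposition gives
\begin{equation}\label{eq_vsmall}
\|v\|^2+\sum_{i\notin O}\Big(h(e_i)+\sum_{j\in\cT_i}J(\hat s_i,s_i^j)\Big)\lesssim Y .
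\end{equation}
For $i\in S_1$ with $|s_i^1|\le K_0$, we claim that
\[
h_1(x_i^\top v)\lesssim h(e_i)+\sum_{j\in\cT_i}J(\hat s_i,s_i^j).
\]
If $|\hat s_i-s_i^1|>1$, then $J(\hat s_i,s_i^1)\gtrsim1$ by \eqref{eq_Dh}, and the claim holds. Otherwise $|\hat s_i|\le K_0+1$. Then $J(\hat s_i,s_i^j)\gtrsim h(\hat s_i-s_i^j)$ for every $j$, and the claim follows from \eqref{eq_xv}.

The indices in $O$ contribute at most $|O|$ to the sum in Lemma \ref{lem_transfer}. That lemma and \eqref{eq_vsmall} therefore give $NPh_1(x^\top v)\lesssim L^2Y$. The bound on $R$ follows from \eqref{eq_equiv} and the identity
\[
(T-1)(x^\top\hat w-f)=x^\top v-(x^\top u-f)+\sum_{j=1}^T(x^\top w^{(j)}-f).
\]
In case (M) the truncation at $M$ is inactive, so $N\cE(w^{(j)})\lesssim Y$. The bound on $\cE$ then follows from the same identity and $h(x^\top v)\le(1+\|v\|)h_1(x^\top v)$.
\end{proof}

\subsection{The risk at a fixed hyperparameter}

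We also need a bound at a well-chosen deterministic $C$. Bounds of this type are classical, see \cite{CDV,SC,MOBR}. We give a proof that is valid down to $\lambda=1/(\bar CN)$, using offset symmetrization \cite{LRS} and the following contraction inequality \cite{MZ}. If the $\psi_i$ are $2$-Lipschitz and the $\omega_i$ are independent uniform signs, then for any functions $a_i$ and $a_0$,
\begin{equation}\label{eq_contr}
\E\sup_v\Big\{\sum_i\omega_i\psi_i(a_i(v))+a_0(v)\Big\}\le\E\sup_v\Big\{2\sum_i\omega_ia_i(v)+a_0(v)\Big\}.
\end{equation}

\begin{lemma}\label{lem_fixed}
Fix $C\in(0,\bar C]$ and $S\subset[N]$ with $n=|S|\ge N/2$. Put $\lambda=1/(CN)$ and $w=w_S(C)$. Then
\[
\max\Big\{\E\,\cE(w),\ \E\Big[\cL(w)-\frac1n\sum_{i\in S}\ell_i(w)\Big]\Big\}\lesssim\cA(\lambda)+\frac{L\,d(\lambda)+1}N .
\]
\end{lemma}

\begin{proof}
Fix $u\in\cH$, and let $P_n$ be the empirical measure on $S$. Put
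\[
Q(w')=n\cE(w')+\frac{\|w'\|^2}{2C},\qquad V(v)=n(P-P_n)\big[\ell(yx^\top(u+v))-\ell(yx^\top u)\big].
\]
By \eqref{eq_equiv}, we can fix $c\in(0,1)$ such that $cnPh(x^\top v)+c\|v\|^2/C\le\frac12(Q(u+v)+Q(u))$ for all $v$. Let
\[
W=\sup_v\big\{V(v)-cnPh(x^\top v)-c\|v\|^2/C\big\}.
\]
Optimality gives $Q(w)\le Q(u)+V(w-u)$, and by definition $V(w-u)\le W+\frac12(Q(w)+Q(u))$. Hence $Q(w)\le3Q(u)+2W$ and $V(w-u)\le2Q(u)+2W$. Now $\inf_uQ(u)\le N\cA(\lambda)$, and $\E V(w-u)/n$ is the second expectation in the statement. So it suffices to show $\E W\lesssim Ld(\lambda)+1$.

Write $Ph=\frac12(P-P_n)h+\frac12(P+P_n)h$ and symmetrize with an independent sample. This gives
\[
\E W\le2\,\E\sup_v\Big\{\sum_{i\in S}\omega_i\psi_i(x_i^\top v)-\frac c2\sum_{i\in S}h(x_i^\top v)-\frac{c\|v\|^2}{2C}\Big\},
\]
where $\psi_i(t)=\ell(y_i(x_i^\top u+t))-\ell(y_ix_i^\top u)-\frac c2h(t)$ is $2$-Lipschitz. By \eqref{eq_contr}, $\E W\le\E W'$, where
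\[
W'=\sup_v\Big\{4\sum_{i\in S}\omega_ix_i^\top v-c\sum_{i\in S}h(x_i^\top v)-\frac{c\|v\|^2}C\Big\}\le\frac{4Cn^2}c .
\]
Let $\mathbf G$ be the Gram matrix of the points in $S$, and put
\[
\kappa=\frac1C+\frac{96L}{c^2},\qquad\theta=\mathbf G(\mathbf G+\kappa)^{-1}\omega,\qquad g=\sum_{i\in S}(\omega_i-\theta_i)x_i .
\]
Since $\mathbf G^2(\mathbf G+\kappa)^{-2}\preceq\mathbf G/\kappa$, each row of $\mathbf G(\mathbf G+\kappa)^{-1}$ has squared norm at most $1/\kappa$. By Hoeffding's inequality, $\max_i|\theta_i|\le c/4$ except with probability $2N^{-2}$. On this event $4\theta_it-ch(t)\le4\theta_i^2/c$ for all $t$, and therefore $W'\le4(\|\theta\|^2+C\|g\|^2)/c$.

With $\hat d=\tr\mathbf G(\mathbf G+\kappa)^{-1}$, we have $\E_\omega\|\theta\|^2\le\hat d$ and $\E_\omega\|g\|^2=\kappa^2\tr\mathbf G(\mathbf G+\kappa)^{-2}\le\kappa\hat d$. The quantity $\hat d$ is concave in $\sum_ix_ix_i^\top$, so $\E\hat d\le d(\kappa/n)\le d(\lambda)$. Since $C\kappa\lesssim L$, the required bound follows.
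\end{proof}

\subsection{The oracle inequality}

The main result of this section does not require a global solution of \eqref{eq_bilevel}. Let
\[
\mathcal D=\{2^{-l}\bar C:\ l=0,1,\dots,\lceil\log_2N\rceil\}.
\]
Any method that starts at the best point of $\mathcal D$ and does not increase $\Phi$ is covered.

\begin{theorem}\label{thm_oracle}
Let Assumption \ref{ass} hold and let $\bar C<\infty$. Let $\hat C\in[0,\bar C]$ be any measurable selection with $\Phi(\hat C)\le\min_{\mathcal D}\Phi+1/N$. Then
\[
\E\,R(\hat w(\hat C))\le K\log^4N\,\Big(\varepsilon_N+\frac\chi{\sqrt N}\Big),
\]
where $K$ depends only on $T$, $b$ and $\bar C$. In case (M), for every $\delta\in(0,1)$, we also have
\[
\cE(\hat w(\hat C))\le K\delta^{-3/2}\sqrt N\log^4N\,\big(\varepsilon_N+N^{-1/2}\big)^{3/2}
\]
with probability at least $1-\delta-1/N$.
\end{theorem}

\begin{proof}
Choose $\lambda\ge1/(\bar CN)$ that attains $\varepsilon_N$ within a factor of two. Let $C_*$ be the smallest point of $\mathcal D$ with $C_*\ge1/(\lambda N)$, and put $\lambda_*=1/(C_*N)$. Then $\cA(\lambda_*)\le\cA(\lambda)$. Either $\lambda_*\ge\lambda/2$ and $d(\lambda_*)\le2d(\lambda)$, or $C_*=\min\mathcal D$ and $d(\lambda_*)\le1/\lambda_*\le\bar C$. Fix $u$ with $\cE(u)+\lambda_*\|u\|^2\lesssim\varepsilon_N$, and put
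\[
Y=Y(C_*,u),\qquad\Delta=N\big(\Phi(C_*)-\hat\cL(\hat w(C_*))\big)+1 .
\]
By Lemma \ref{lem_basic}(ii), $\Delta\ge1$.

Lemma \ref{lem_fixed} gives $\E Z(C_*)=N\,\E\cE(w^{(1)}(C_*))\lesssim LN\varepsilon_N$. Since $\cE\ge0$, it also gives
\[
\E\Delta\le\E Z(C_*)+N\,\E\big[\cL(\hat w(C_*))-\hat\cL(\hat w(C_*))\big]+1\lesssim LN\varepsilon_N .
\]
We always have $Z(C_*)\ge-(b+1)N$. By Lemma \ref{lem_agree}(i), $Z(C_*)\ge-KM_0L$ except with probability $N^{-9}$. Thus $\E Z(C_*)_+\lesssim\E Z(C_*)+M_0L$, and
\begin{equation}\label{eq_EY}
\E(Y+\Delta)\lesssim LN\varepsilon_N+M_0L .
\end{equation}

With probability at least $1-1/N$, Proposition \ref{prop_refit} holds at $C_*$ and at all the points $k\bar C/N^2$, $k\in[N^2]$, and Lemma \ref{lem_transfer} holds for $S=[N]$ and $C=C_*$. On this event we consider two cases.

Case 1. $\hat C\ge C_*$. Let $C'$ be the smallest of the points $k\bar C/N^2$ with $C'\ge\hat C$. By Lemma \ref{lem_basic}(i), passing from $\hat C$ to $C'$ moves $\hat w$ and every $w^{(j)}$ by at most $\bar C/N$. Hence $Z(C')\le Z(C_*)+1+\bar C$. Since $C'\ge C_*$, we get $Y(C',u)\lesssim Y$. Proposition \ref{prop_refit} gives $NR(\hat w(\hat C))\lesssim L^2Y$.

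Case 2. $\hat C<C_*$. Let $v=\hat w(\hat C)-\hat w(C_*)$. Lemma \ref{lem_basic}(iii) and \eqref{eq_Dh} give $\|v\|^2+\sum_{i\in S^\circ}h_1(x_i^\top v)\lesssim\Delta$. Proposition \ref{prop_refit} gives $NR(\hat w(C_*))\lesssim L^2Y$. By Lemma \ref{lem_transfer}, $NPh_1(x^\top v)\lesssim L^2(Y+\Delta)$.

In both cases $NR(\hat w(\hat C))\lesssim L^2(Y+\Delta)$. The first assertion follows from \eqref{eq_EY}, $R\le1$ and $N\varepsilon_N\ge1$. In case (M), use the second bound of Proposition \ref{prop_refit}, together with $h(x^\top v)\le(1+\|v\|)h_1(x^\top v)$ in Case 2. This gives $N\cE(\hat w(\hat C))\lesssim L^2(Y+\Delta)^{3/2}$. Markov's inequality and \eqref{eq_EY} finish the proof.
\end{proof}

For example, consider case (W) with $\cA(\lambda)=O(\lambda^\beta)$ and $d(\lambda)=O(\lambda^{-\alpha})$, where $\alpha,\beta\in(0,1]$ and $\alpha+\beta\ge1$. Taking $\lambda=N^{-1/(\alpha+\beta)}/\bar C$ gives
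\[
\E\,R(\hat w(\hat C))=O\big(N^{-\beta/(\alpha+\beta)}\log^4N\big).
\]
This is the standard exponent for optimally tuned kernel methods. The retrained classifier attains it without knowledge of $\alpha$ or $\beta$.

\section{Rescaling Factors and Unbounded Search Ranges}\label{sec5}

In this section, we show that neither $\rho=1$ nor $\bar C<\infty$ can be dropped. Let $\cP_b$ be the class of all distributions, in any dimension, for which $\|x\|\le1$ and $\cL$ has a minimizer $w^*$ with $\|w^*\|\le b$. These distributions satisfy Assumption \ref{ass}(M). Constants may now depend on any parameter that is fixed as $N\to\infty$.

\subsection{Two families of distributions}

The idea is to give some points a private coordinate, which no other sample point uses. It lets the classifier partly memorize the point, and so weakens the influence of that point on the shared coordinates. The resulting bias depends on $C$ but, to leading order, not on the sample size. We make it vanish at a single positive value $C_0$.

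For $a\ge0$, let $g(t,a)$ be the unique solution of $g=\sigma(-t-ag)$. It is decreasing and $\frac14$-Lipschitz in $t$. The function $H(a)=\frac12-g(0,a)$ increases from $0$ to $\frac12$ and satisfies $H(a)\asymp\min\{a,1\}$. Its inverse is
\[
a=\frac{2\operatorname{artanh}(2H)}{1/2-H},
\]
a power series in $H$ with nonnegative coefficients that is not a monomial. Hence $\log a$ is strictly convex in $\log H$, and $\log H$ is strictly concave in $\log a$. It follows that, for $0<r<\frac12$, the ratio $H(Cr^2)/H(C/4)$ is strictly increasing in $C$.

We use two settings:
\[
\text{(I)}\quad C_0>0\text{ fixed},\ r=\tfrac14;\qquad\qquad\text{(II)}\quad C_0=N^2,\ r=1/N .
\]
Put $\theta=H(C_0r^2)/H(C_0/4)$. It is constant in (I) and tends to $2H(1)$ in (II), so it stays away from $0$ and $1$. Define
\[
F(s,C)=\theta g(s,C/4)+(1-\theta)g(s,0)-g(-s,Cr^2).
\]
The difference $F(0,C)-F(s,C)$ has the sign of $s$, and
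\begin{equation}\label{eq_Fslope}
(1-\theta)\big|\sigma(s)-\tfrac12\big|\le|F(0,C)-F(s,C)|\le|s|/2 .
\end{equation}
Also $F(0,C)=H(Cr^2)-\theta H(C/4)$, which vanishes at $C_0$. For fixed $\delta\in(0,1)$, the ratio above stays away from $\theta$ at $C=(1\pm\delta)C_0$. In (II), its limits there are $2H(1\pm\delta)$. By monotonicity,
\begin{equation}\label{eq_Fzero}
|F(0,C)|\gtrsim\min\{C,1\}\qquad\text{whenever }|C/C_0-1|\ge\delta .
\end{equation}

The feature space is the orthogonal sum of three parts. The first has an orthonormal basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The second is a space $\mathcal V$ of dimension $T-1$, containing the unit vertices $\mathbf v_1,\dots,\mathbf v_T$ of a centered regular simplex. The third is spanned by $N^3$ orthonormal private vectors. Let $\zeta$ be uniform on the private vectors and their negatives. Put $p=1/300$ and $\nu=N^{-3/8}$, and fix $\beta\in(0,1]$. We let $y$ be a uniform sign and $x=yz$, where $z$ is independent of $y$ and has the law in Table \ref{tab}. The loss of a point is then $\ell(z^\top w)$.

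\begin{table}[h]
\centering
\caption{The law of $z$. Each choice of sign or of $l$ has the stated probability.}\label{tab}
\begin{tabular}{lll}
\toprule
Group & $z$ & Probability\\
\midrule
1 & $\frac12\mathbf e_1+\frac12\zeta$ & $p\theta$\\[2pt]
 & $\frac12\mathbf e_1$ & $p(1-\theta)$\\[2pt]
 & $-\frac12\mathbf e_1+r\zeta$ & $p$\\[2pt]
2 & $\pm\nu\mathbf e_2$ & $p\,\sigma(\pm\nu)$\\[2pt]
3, in setting (I) & $N^{-3}(\pm\mathbf e_1+\beta\mathbf e_2)$ & $(1-3p)/2$\\[2pt]
3, in setting (II) & $\pm\frac12\mathbf e_3+\frac12\zeta$ & $(1-3p-T/N)/2$\\[2pt]
 & $\frac12\mathbf e_3+\frac12\mathbf v_l$, $l\in[T]$ (rare points) & $1/N$\\
\bottomrule
\end{tabular}
\end{table}

These distributions belong to $\cP_2$ for large $N$. Indeed, by Jensen's inequality we may set the private components and the $\mathcal V$-component to zero when minimizing $\cL$. The risk is coercive in the remaining coordinates that occur, and its stationarity equations give $w^*=\mathbf e_2+o(1)$.

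In setting (II), let $\Omega$ be the event that, for each $l$, the fold $I_l$ contains exactly one rare point and this point is $\frac12\mathbf e_3+\frac12\mathbf v_l$. Then
\[
\PP(\Omega)=\Big[\frac mN\Big(1-\frac TN\Big)^{m-1}\Big]^T\longrightarrow(Te)^{-T}.
\]
In setting (I), let $\Omega$ be the sure event.

\begin{lemma}\label{lem_select}
In either setting, suppose $\Phi(\hat C)\le\Phi(C_0)+1/N$. Then $\hat C/C_0\to1$ in probability, conditionally on $\Omega$.
\end{lemma}

\begin{proof}
With probability at least $1-1/N$, no private coordinate occurs twice in the sample. We work on this event. Since $\PP(\Omega)$ is bounded below, conditioning on $\Omega$ preserves all statements in probability.

\emph{Step 1: the first two coordinates.} Let $S$ be $[N]$ or one of the $S_j$, and let $n=|S|$. For $w=w_S(C)$, put $s=w_1/2$ and $t=\nu w_2$. Consider a training point whose private part has norm $r'$ and whose shared coordinates contribute $t'$ to the margin. By \eqref{eq_kkt}, its residual $\sigma(-z^\top w)$ equals $g(t',Cr'^2)$. The frequencies of the types in Table \ref{tab} are within $O_p(N^{-1/2})$ of their probabilities. Hence, uniformly in $C>0$, the first two coordinates of \eqref{eq_kkt} read
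\begin{equation}\label{eq_st}
\frac{4s}{Cn}=pF(s,C)+O_p(N^{-1/2}),\qquad\frac t{Cn\nu^2}=p\big(\sigma(\nu)-\sigma(t)\big)+O_p(N^{-1/2}).
\end{equation}
The second equation gives $t/(Cn\nu^2)+p(\sigma(t)-\frac12)=O_p(\nu)$. Both terms on the left have the sign of $t$, so $|t|\le\min\{1,Cn\nu^2\}\,O_p(\nu)$. With \eqref{eq_Fslope}--\eqref{eq_st}, this yields the following.
\begin{itemize}
\item[(a)] At $C=C_0$ we have $s=O_p(N^{-1/2})$. Uniformly for $C$ bounded away from zero, $t=\nu+O_p(N^{-1/2})$.
\item[(b)] Uniformly for $0\le C\le N^{-1/3}$, we have $t=o_p(\nu)$, because $Cn\nu^2\le N^{-1/12}$.
\item[(c)] For fixed $\delta$, with probability tending to one, $|s|\gtrsim N^{-1/3}$ for all $C\ge N^{-1/3}$ with $|C/C_0-1|\ge\delta$.
\end{itemize}

\emph{Step 2: validation on groups 1 and 2.} The private coordinate of a validation point has weight zero. For positive counts $n_\pm$, the function $n_+\ell(s)+n_-\ell(-s)$ exceeds its minimum by $(n_++n_-)D(s,\bar s)$, where $\bar s=\log(n_+/n_-)$. So, up to a term independent of $C$, groups 1 and 2 contribute to $N\Phi(C)$ the amount
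\[
\Psi(C)=\sum_{j=1}^T\big[n_jD(s_j,\bar s_j)+n_j'D(t_j,\bar t_j)\big].
\]
Here $s_j,t_j$ belong to $w^{(j)}(C)$, the counts $n_j,n_j'$ are of order $N$, $\bar s_j=O_p(N^{-1/2})$ and $\bar t_j=\nu+O_p(N^{-1/2})$. By (a), $\Psi(C_0)=O_p(1)$. By (b), (c) and \eqref{eq_Dh}, with probability tending to one,
\begin{equation}\label{eq_gap}
\inf_{|C/C_0-1|\ge\delta}\Psi(C)\gtrsim\min\{N\nu^2,N^{1/3}\}=N^{1/4}.
\end{equation}

\emph{Step 3: validation on group 3.} In setting (I), this group contributes a constant plus $O(N^{-1}\sum_j(|s_j|+|t_j|))$. The second term is at most $\frac12\Psi(C)+1$ in absolute value, so \eqref{eq_gap} proves the lemma.

In setting (II), put $a=w_3/2$. Up to a constant, group 3 contributes $\sum_jn_j''D(a_j,\bar a_j)$ plus the losses of the rare points, where $n_j''\le N$ and $\bar a_j=O_p(N^{-1/2})$. This is nonnegative for all $C$. By \eqref{eq_gap}, it suffices to show that it is $O_p(L^2)$ at $C_0$.

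Group 3 and its coordinates form a separate block of the lower-level problem. The choice $a=2L$, $w_{\mathcal V}=0$ and private weights $8L$ gives each of its training points a margin of at least $2L$. Thus, for any training set,
\begin{equation}\label{eq_block}
\text{the optimal value of this block is }O(NL^2)\text{ whenever }C=O(N^2).
\end{equation}
Consider a fold classifier at $C_0$. By \eqref{eq_block}, $|a|\lesssim\sqrt NL$. On $\Omega$ its training set contains $T-1$ rare points, and their vectors $\mathbf v_l$ are linearly independent. Comparing $w_{\mathcal V}$ with the vector that gives these points margin $2L$ shows that $\|w_{\mathcal V}\|\lesssim L+|a|$. Their multipliers $\alpha_l=C_0\sigma(-z_l^\top w)$ satisfy $w_{\mathcal V}=\frac12\sum_l\alpha_l\mathbf v_l$, so $\sum_l\alpha_l\lesssim L+|a|$ as well.

Let $\alpha(a)=C_0\,g(a,C_0/4)$. This function is decreasing, and $1\le\alpha(0)\le8L$. Differentiation gives $-\alpha'=\kappa/(1+\kappa/4)$ with $\kappa=\alpha\,(1-g)$. On $[-1,0]$ we have $\kappa\ge\frac14$, and so $-\alpha'\ge\frac15$. If $n_\pm$ count the training points $\pm\frac12\mathbf e_3+\frac12\zeta$, the third coordinate of \eqref{eq_kkt} is
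\[
4a=n_+\alpha(a)-n_-\alpha(-a)+\sum_l\alpha_l .
\]
Considering the two signs of $a$ separately, we get
\[
\min\{n_+,n_-\}\min\{|a|,1\}\lesssim|n_+-n_-|\,L+L+|a|=O_p(\sqrt NL).
\]
Hence $a=O_p(L/\sqrt N)$ and $\|w_{\mathcal V}\|=O_p(L)$. The contribution of group 3 at $C_0$ is therefore $O_p(L^2)$.
\end{proof}

\subsection{Failure of the retrained classifier}

\begin{theorem}\label{thm_rho}
Let $T\ge2$, $\bar C\in(0,\infty]$ and $\rho>0$ with $\rho\ne1$. There are $c>0$ and distributions $P_N\in\cP_2$ such that the following hold with probability tending to one, for any selection $\hat C$ allowed in Algorithm \ref{algo}.

(i) The output $\hat w(\rho\hat C)$ has $R(\hat w(\rho\hat C))\ge c$ and test error at least $0.49$.

(ii) The classifier $\hat w(\hat C)$ has test error at most $0.01$.
\end{theorem}

\begin{proof}
Use setting (I) with $C_0=\min\{1,\bar C\}$. The function $F(\cdot,\rho C_0)$ decreases strictly from $1$ to $-1$, so it has a unique zero $s_\rho$. By \eqref{eq_Fzero}, $s_\rho\ne0$. This number does not depend on $\beta$, and we take $\beta=\min\{|s_\rho|,1\}$.

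By Lemma \ref{lem_select}, $\hat C\to C_0$ in probability. By \eqref{eq_st}, the first two coordinates of $\hat w(\rho\hat C)$ tend to $(2s_\rho,1)$, and those of $\hat w(\hat C)$ tend to $(0,1)$. The points $z=\frac12\mathbf e_1$ alone give
\[
R(\hat w(\rho\hat C))\ge p(1-\theta)\big(\sigma(s_\rho)-\tfrac12\big)^2-o_p(1).
\]
One of the numbers $\pm2s_\rho+\beta$ is negative. So $\hat w(\rho\hat C)$ misclassifies half of group 3, a set of probability $0.495$. The classifier $\hat w(\hat C)$ is correct on all of group 3, which has probability $0.99$.
\end{proof}

\begin{theorem}\label{thm_unbounded}
Let $T\ge2$, $\rho>0$ and $\bar C=\infty$. There are distributions $P_N\in\cP_2$ such that the output of Algorithm \ref{algo} satisfies
\[
\liminf_{N\to\infty}\PP\big(R(\hat w(\rho\hat C))\ge\tfrac15\big)\ge(Te)^{-T}.
\]
\end{theorem}

\begin{proof}
Use setting (II) and condition on $\Omega$. By Lemma \ref{lem_select}, $C=\rho\hat C$ is of order $N^2$ with probability tending to one. The full sample contains all $T$ rare points, and $\sum_l\mathbf v_l=0$. With $w=\hat w(C)$ and $a=w_3/2$, convexity and \eqref{eq_block} give
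\[
CT\,\ell(a)\le C\sum_{l=1}^T\ell\big(a+\tfrac12\mathbf v_l^\top w\big)=O(NL^2).
\]
Hence $a\to\infty$. At a new point $z=\pm\frac12\mathbf e_3+\frac12\zeta$ with an unseen private coordinate, the predicted probability tends to $0$ or $1$, while $\sigma(f(x))\to\frac12$. Therefore $R(w)\ge(1-3p)/4-o(1)$, which exceeds $\frac15$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm_main}
Fix $T\ge2$, $b\ge2$, $\rho>0$ and $\bar C\in(0,\infty]$. Let $\hat w_N$ be the output of Algorithm \ref{algo}, and let $N\to\infty$ through multiples of $T$. The following are equivalent.

(i) $\rho=1$ and $\bar C<\infty$.

(ii) $\sup_{P\in\cP_b}\E\,R(\hat w_N)\to0$.

(iii) $\sup_{P\in\cP_b}\PP(\cE(\hat w_N)>\delta)\to0$ for every $\delta>0$.

\noindent When they hold, the supremum in (ii) is $O(N^{-1/2}\log^4N)$. For any estimator, that supremum is at least of order $N^{-1/2}$.
\end{theorem}

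\begin{proof}
On $\cP_b$ we have $\cA(\lambda)\le b^2\lambda$ and $d(\lambda)\le1/\lambda$. For $\bar C<\infty$, this gives $\varepsilon_N\lesssim N^{-1/2}$. Under (i), Theorem \ref{thm_oracle} therefore yields (ii) with the stated rate. It also yields $\cE(\hat w_N)=O_p(N^{-1/4}\log^4N)$ uniformly on $\cP_b$, which proves (iii). If (i) fails, then (ii) and (iii) fail by Theorem \ref{thm_rho} or Theorem \ref{thm_unbounded}, because $\cE\ge2R$.

The lower bound is a standard application of Assouad's lemma \cite{Tsy}. Let $x$ be uniform on $k=\lceil\sqrt N\rceil$ orthonormal vectors. Let the labels follow the logistic model with $w^*\in\{\pm k^{-1/2}\}^k$, so that $\|w^*\|=1$. Changing one sign changes the law of the sample by at most $N/(2k^2)\le\frac12$ in Kullback--Leibler divergence. Under a uniform prior, each sign is thus misjudged with probability bounded below. Each wrong sign contributes at least a constant times $k^{-2}$ to $R$. Hence the average risk is at least of order $1/k$.
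\end{proof}

\section{Conclusion}\label{sec6}

We determined when bilevel cross-validation for logistic-loss SVC, followed by retraining, is uniformly consistent. The selected $C$ must be left unchanged, and it must be searched for in a bounded interval. For the procedure of \cite{WangLi}, this means adding one upper bound constraint and removing the factor $T/(T-1)$. With these changes, any selected value that is no worse than a dyadic grid gives a retrained classifier that satisfies an oracle inequality and is minimax optimal for $R$ up to logarithms. The common convention of keeping $\lambda$ fixed fails in the same way as the factor $T/(T-1)$.

The results have three limitations. The constants in our upper bounds grow exponentially with $b$ and $\bar C$. For the excess logistic risk on $\cP_b$ we prove only the rate $N^{-1/4}$, up to logarithms, and we do not know whether it is sharp. The counterexamples are misspecified, high-dimensional and depend on $N$, so they rule out uniform guarantees but do not show that rescaling is harmful on typical data.

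\begin{thebibliography}{99}

\bibitem{APS} Aghbalou A., Portier F., Sabourin A. (2023). On the bias of K-fold cross validation with stable learners. AISTATS. arXiv:2202.10211.

\bibitem{AL} Arlot S., Lerasle M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. Journal of Machine Learning Research, 17.

\bibitem{BE} Bousquet O., Elisseeff A. (2002). Stability and generalization. Journal of Machine Learning Research, 2, 499--526.

\bibitem{CDV} Caponnetto A., De Vito E. (2007). Optimal rates for the regularized least-squares algorithm. Foundations of Computational Mathematics, 7, 331--368.

\bibitem{CLC} Chetverikov D., Liao Z., Chernozhukov V. (2021). On cross-validated Lasso in high dimensions. The Annals of Statistics, 49(3), 1300--1317.

\bibitem{CG} Cory-Wright R., G\'omez A. (2025). Stability regularized cross-validation. arXiv:2505.06927.

\bibitem{DHH} D{\ae}hlen I., Hjort N. L., Hob{\ae}k Haff I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

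\bibitem{Feng} Feng J., Simon N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

\bibitem{Kunapuli} Kunapuli G., Bennett K. P., Hu J., Pang J. S. (2008). Classification model selection via bilevel programming. Optimization Methods \& Software, 23(4), 475--489.

\bibitem{LST} Langford J., Shawe-Taylor J. (2002). PAC-Bayes \& margins. Advances in Neural Information Processing Systems, 15.

\bibitem{LM} Lecu\'e G., Mitchell C. (2012). Oracle inequalities for cross-validation type procedures. Electronic Journal of Statistics, 6, 1803--1837.

\bibitem{LiQ} Li Q., Li Z., Zemkoho A. (2022). Bilevel hyperparameter optimization for support vector classification: theoretical analysis and a solution method. Mathematical Methods of Operations Research, 96.

\bibitem{LRS} Liang T., Rakhlin A., Sridharan K. (2015). Learning with square loss: localization through offset Rademacher complexity. Conference on Learning Theory.

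\bibitem{LD} Liu S., Dobriban E. (2020). Ridge regression: structure, cross-validation, and sketching. ICLR. arXiv:1910.02373.

\bibitem{Maillard} Maillard G., Arlot S., Lerasle M. (2021). Aggregated hold-out. Journal of Machine Learning Research, 22. arXiv:1909.04890.

\bibitem{MOBR} Marteau-Ferey U., Ostrovskii D., Bach F., Rudi A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. Conference on Learning Theory.

\bibitem{MZ} Meir R., Zhang T. (2003). Generalization error bounds for Bayesian mixture algorithms. Journal of Machine Learning Research, 4, 839--860.

\bibitem{SC} Steinwart I., Christmann A. (2008). Support Vector Machines. Springer.

\bibitem{Tsy} Tsybakov A. B. (2009). Introduction to Nonparametric Estimation. Springer.

\bibitem{vdV} van der Vaart A. W., Dudoit S., van der Laan M. J. (2006). Oracle inequalities for multi-fold cross validation. Statistics \& Decisions, 24(3), 351--371.

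\bibitem{WangLi} Wang Y., Li Q. (2023). A fast smoothing Newton method for bilevel hyperparameter optimization for SVC with logistic loss. arXiv:2308.07734.

\end{thebibliography}
\end{document}
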